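\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{asp}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ov}{\overline}
\newcommand{\un}{\underline}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Existence of Randomized Markov Equilibria in\\ Stochastic Switching Games on a Ladder of Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the nonzero-sum switching game of Li and Ludkovski, in which two players pay to move a market regime in opposite directions along a finite ladder. We prove that a Markov Nash equilibrium exists whenever the market factor is a nondegenerate one-dimensional diffusion, switching costs are continuous and strictly positive, and a growth condition holds. Players may randomize privately, and the player who has priority in a tie may yield it; in our equilibrium she does so only when indifferent. No symmetry, monotonicity or concavity is assumed, and the factor dynamics may depend on the regime. Two examples delimit the result. A three-regime game with strictly monotone profit ladders has no pure Markov equilibrium. A five-regime game whose switches may skip regimes has no Markov equilibrium, even in randomized strategies.
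\end{abstract}

\section{Introduction}

Competition for market dominance is rarely settled by a single investment. One firm builds capacity, its rival catches up when conditions turn, and the contest resumes. Li and Ludkovski \cite{LL} model this as a \emph{switching game}. A diffusion $X$ describes market conditions and an integer $M$ records the balance of power. Player~1 can pay to raise $M$ by one and Player~2 can pay to lower it by one, as often as they like. The model makes its predictions through its Markov equilibria.

Whether such equilibria exist was left open in \cite{LL}. That paper proves a verification theorem for threshold strategies, computes solutions by two iterative schemes, and establishes existence for two regimes with symmetric data. With two regimes only one player can move at a time. With three or more, the players can preempt each other, which makes payoffs discontinuous in $X$. The payoffs of one regime are the rewards in the timing games of its neighbors, where a discontinuity can destroy best responses. There is also no last stage from which to argue backwards.

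This paper proves existence for an arbitrary finite ladder (Theorem~\ref{thm:main}). We assume that $X$ is one-dimensional and nondegenerate, that costs are continuous and strictly positive, and that profit rates satisfy a growth bound. The profit rates are otherwise arbitrary Borel functions. The drift and volatility of $X$ may depend on $M$, an extension proposed in \cite{LL}. The equilibrium is exact and stationary, and it uses no public signal. Its strategies extend those of \cite{LL} in two ways: a player may switch at a state-dependent random rate, and Player~1, who has priority in ties, may yield to her rival.

Two examples explain the form of the theorem. Pure strategies do not suffice, even with three regimes, an exogenous factor and constant, strictly monotone profit ladders (Theorem~\ref{thm:nopure}). The ladder also matters. If switches may skip regimes, Markov equilibria can fail to exist altogether (Theorem~\ref{thm:none}).

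The proof lets Player~2 switch at rate at most $n$ and Player~1 at rate at most $n^2$, and sends $n\to\infty$. It rests on two properties of the ladder:
\begin{itemize}
\item the payoffs of the faster player converge to continuous functions, because every loop of switches costs her something;
\item the payoff of the slower player can then jump only at states where the faster player is indifferent between leading and following, and the faster player never switches into such a state.
\end{itemize}
As a result, discontinuities do not spread from one regime to the next.

The closest earlier results concern games that end at the first move. De Angelis, Ferrari and Moriarty \cite{DFM} construct threshold equilibria under shape conditions on the rewards. D\'ecamps, Gensbittel and Mariotti \cite{DGM2} and Christensen and Schultz \cite{CS} prove that randomized Markov equilibria exist in one-dimensional wars of attrition, where rewards are given continuous functions and each player prefers to follow. An example without a pure Markov equilibrium appears in \cite{DGM2}. See also \cite{CL} for zero-sum games and \cite{CO} for symmetric preemption games. In a switching game the rewards are unknowns, and they need be neither ordered nor continuous. Work on repeated interventions includes games with finitely many moves \cite{ALL}, correlated equilibria in discrete time \cite{Lud}, and verification theorems for nonzero-sum impulse games \cite{ABCCV} and zero-sum switching games \cite{HMM}.

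Several of our tools are borrowed. The description of a randomized Markov stopping time by a closed set and a measure comes from \cite{DGM1}, and the compactness of such pairs from \cite{DGM2}. The analytic treatment of nonzero-sum stopping games goes back to Bensoussan and Friedman \cite{BF}, penalization is classical, and half-relaxed limits are due to Barles and Perthame \cite{BP}. That preemption calls for an enriched treatment of ties is known from Fudenberg and Tirole \cite{FT} and Riedel and Steg \cite{RS}; compare also the endogenous sharing rules of Simon and Zame \cite{SZ}.

\section{Problem Formulation}

The regime $M$ takes values in $\M=\{\un m,\un m+1,\dots,\ov m\}$. The factor lives on an open interval $\D$ and solves
\[
dX_t=\mu_{M_t}(X_t)\,dt+\sigma_{M_t}(X_t)\,dW_t .
\]
Its generator in regime $m$ is $\cL_mu=\frac12\sigma_m^2u''+\mu_mu'$. Player $i$ earns the profit rate $\pi^i_m(x)$ and discounts at rate $r>0$. Player~1 can switch from $m<\ov m$ to $m+1$ at cost $K^1_m(x)$. Player~2 can switch from $m>\un m$ to $m-1$ at cost $K^2_m(x)$. Throughout, $j$ denotes the rival of $i$.

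\begin{asp}\label{asp}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $\mu_m$ and $\sigma_m$ are locally Lipschitz on $\D$, and $\sigma_m>0$.
\item The costs $K^i_m$ are continuous and strictly positive.
\item The $\pi^i_m$ are Borel. There are constants $\rho\in(0,r)$, $\theta\in(0,1)$, $c_0>0$ and a $C^2$ function $\Phi\ge1$, tending to infinity at both ends of $\D$, such that $\cL_m\Phi\le\rho\Phi$ and $|\pi^i_m|\le c_0\Phi^\theta$ for all $i,m$.
\end{enumerate}
\end{asp}

Condition (iii) holds for bounded profits and regime-independent dynamics with natural boundaries: take a multiple of the sum of the two fundamental solutions of $\cL u=\rho u$. It also holds for Ornstein--Uhlenbeck dynamics in each regime and profits of polynomial growth: take $\Phi=A+x^{2k}$ with $k$, and then $A$, large.

Put $\Psi=c_0\Phi^\theta/(r-\rho)$. Since $z\mapsto z^\theta$ is concave,
\begin{equation}\label{eq:Psi}
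(r-\cL_m)\Psi\ge|\pi^i_m| .
\end{equation}
However the regime is switched, $e^{-\rho t}\Phi(X_t)$ is a supermartingale. Hence $X$ stays in a compact subset of $\D$ over bounded time intervals, and $e^{-rt}\Psi(X_t)\to0$ a.s. The variables $e^{-r\tau}\Psi(X_\tau)$, for stopping times $\tau$, are bounded in $L^{1/\theta}$ and so uniformly integrable.

\subsection{Admissible Strategies}

Play proceeds in rounds, and round $n$ starts at time $S_{n-1}$, with $S_0=0$. A \emph{strategy} of player $i$ specifies for each round an \emph{announcement time} $\tau^i(n)\in[S_{n-1},\infty]$. This is a stopping time of the filtration generated by $W$, the record of the earlier rounds and her private randomization. The two private randomizations and $W$ are independent. Player~1 cannot announce in regime $\ov m$, nor Player~2 in regime $\un m$.

The round ends at $S_n=\tau^1(n)\wedge\tau^2(n)$, when the earlier announcer switches and pays her cost. When Player~1 announces, she also chooses whether her announcement is \emph{firm} or \emph{yielding}. This matters only if $\tau^1(n)=\tau^2(n)$. In that case Player~1 switches if she is firm, and Player~2 switches otherwise.

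\begin{remark}
A yielding announcement says ``I switch now unless you do.'' The priority rule of \cite[Section 3]{LL} corresponds to always being firm. The general formulation in \cite[Section 2.1]{LL} allows a random leader in ties. Here the choice of that leader is left to Player~1 and must be optimal for her.
\end{remark}

\subsection{Game Payoffs}

Let $\zeta=\lim_nS_n$, let $m_n$ be the regime during round $n$, and let $P_n$ be the player whose switch ends that round. From the initial state $(x,m)$ a profile $\alpha=(\alpha^1,\alpha^2)$ pays
\[
J^i_m(x;\alpha)=\E\Big[\int_0^\zeta e^{-rt}\pi^i_{M_t}(X_t)\,dt-\sum_{n:\,S_n<\infty}\mathbf 1_{\{P_n=i\}}e^{-rS_n}K^i_{m_n}(X_{S_n})\Big].
\]
By \eqref{eq:Psi}, $\E\int_0^\zeta e^{-rt}|\pi^i_{M_t}(X_t)|\,dt\le\Psi(x)$. On $\{\zeta<\infty\}$ each player switches infinitely often while $X$ stays in a compact set. Both payoffs are therefore $-\infty$ unless $\zeta=\infty$ a.s.

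\section{Constructing an Equilibrium}

\subsection{Stationary Randomized Strategies}

Within a round, let $\ell^y_t$ be the local time of $X$ at $y$ accumulated since the round began. We normalize it as the density of occupation time with respect to $dy$.

\begin{defn}[Markov Strategies]\label{def:markov}
A Markov strategy of player $i$ consists, for each $m$, of a relatively closed set $\Gamma^i_m\subseteq\D$ and a nonnegative Radon measure $\lambda^i_m$ on $\D\setminus\Gamma^i_m$. In each round played in regime $m$ she draws a fresh unit exponential variable. She announces as soon as $X\in\Gamma^i_m$ or her clock
\[
\Lambda^i_t=\int\ell^y_t\,\lambda^i_m(dy)
\]
reaches that variable. Player~1 also chooses Borel maps $p_m:\Gamma^1_m\to[0,1]$. Her announcement at $x\in\Gamma^1_m$ is firm with probability $p_m(x)$, by a fresh draw, and her other announcements are firm. A profile is \emph{pure} if all $\lambda^i_m=0$ and all $p_m\equiv1$.
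\end{defn}

The measure $a(y)\,dy$ describes switching at rate $a(X_t)$. Pure profiles include the feedback strategies of \cite[Section 3.1]{LL}, because a set and its closure have a.s.\ the same hitting time for $X$.

\begin{defn}[Equilibrium]
A profile $\alpha^*$ of Markov strategies is a Markov Nash equilibrium (MNE) if, from every initial state $(x,m)$, neither player can increase her payoff by using another strategy, Markov or not. Its payoffs are denoted $V^i_m(x)=J^i_m(x;\alpha^*)$.
\end{defn}

Never announcing guarantees $-\Psi(x)$, so switches do not accumulate in an equilibrium.

To any family of functions $(V^i_m)$ we associate \emph{leader} and \emph{follower} payoffs
\begin{equation}\label{eq:hl}
h^1_m=V^1_{m+1}-K^1_m,\qquad l^1_m=V^1_{m-1},\qquad h^2_m=V^2_{m-1}-K^2_m,\qquad l^2_m=V^2_{m+1}.
\end{equation}
Terms and conditions that refer to a regime outside $\M$ are omitted. The corresponding sets are empty, and the corresponding rates and measures are zero.

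\begin{thm}[Existence]\label{thm:main}
Under Assumption~\ref{asp}, the switching game has a MNE in the strategies of Definition~\ref{def:markov}. It can be chosen so that, for every $m$, the function $V^1_m$ is continuous and
\begin{enumerate}[label=(\alph*)]
\item $V^1_m=h^1_m$ on $\Gamma^1_m$;
\item $h^1_m\ge l^1_m$ and $h^2_m\ge l^2_m$ on $\Gamma^1_m\cap\Gamma^2_m$;
\item $p_m(x)=1$ unless $x\in\Gamma^2_m$ and $h^1_m(x)=l^1_m(x)$.
\end{enumerate}
\end{thm}

By (b), ties occur only where both players weakly prefer to lead. By (c), Player~1 yields only where it costs her nothing. The proof is organized in Section~\ref{sec:seq} and completed in Appendix~\ref{ap:main}.

\subsection{Verification Theorem}

For a difference of convex functions $u$, we read $\cL_mu$ as the measure $\frac12\sigma_m^2u''(dy)+\mu_mu'\,dy$. The following counterpart of the verification theorem of \cite{LL} is proved in Appendix~\ref{ap:ver}.

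\begin{thm}[Verification]\label{thm:ver}
Let Assumption~\ref{asp} hold. Suppose that a Markov profile and Borel functions $V^i_m$, with $|V^i_m|\le\Psi$, satisfy the following for all $i$ and $m$.
\begin{enumerate}[label=(V\arabic*)]
\item On each component of $\D\setminus\Gamma^j_m$, $V^i_m$ is a difference of convex functions, and its restriction to the closure of that component in $\D$ is continuous. On $\D\setminus\Gamma^j_m$ the measure
\[
\nu^i_m=(r-\cL_m)V^i_m-\pi^i_m-(l^i_m-V^i_m)\lambda^j_m
\]
is nonnegative and vanishes outside $\Gamma^i_m$.
\item On $\D\setminus\Gamma^j_m$ we have $V^i_m\ge h^i_m$, with equality at the points of $\Gamma^i_m\cup\supp\lambda^i_m$.
\item $V^1_m=\max\{h^1_m,l^1_m\}$ on $\Gamma^2_m$, and $V^2_m=p_ml^2_m+(1-p_m)h^2_m\ge l^2_m$ on $\Gamma^1_m$.
\item $V^1_m=l^1_m$ on $\Gamma^2_m\setminus\Gamma^1_m$, and properties (a) and (c) of Theorem~\ref{thm:main} hold.
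\end{enumerate}
Then the profile is a MNE with payoffs $V^i_m$.
\end{thm}

\section{Sequential Approach: Switching at Bounded Rates}\label{sec:seq}

Assumption~\ref{asp} is in force in this section. The proofs are in Appendices~\ref{ap:lemmas} and~\ref{ap:limit}.

\subsection{The Penalized System}

Let $\D_n$ be compact intervals whose interiors increase to $\D$, and let $\chi(z)=\min\{z^+,1\}$. We look for functions $V^{i,n}_m$ on $\D_n$ that vanish at its endpoints and satisfy a.e.
\begin{align}
(r-\cL_m)V^{i,n}_m&=\pi^i_m+a^{i,n}_m\big(h^{i,n}_m-V^{i,n}_m\big)+a^{j,n}_m\big(l^{i,n}_m-V^{i,n}_m\big),\label{eq:pen}\\
a^{i,n}_m&=n^{3-i}\,\chi\big(n(h^{i,n}_m-V^{i,n}_m)\big).\label{eq:rates}
\end{align}
Here $h^{i,n}_m$ and $l^{i,n}_m$ are given by \eqref{eq:hl}. Each player switches only where she gains by it, so her own term $a^{i,n}_m(h^{i,n}_m-V^{i,n}_m)$ is nonnegative. The unequal speeds $n^2$ and $n$ encode the priority of Player~1.

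\begin{lem}\label{lem:pen}
The system \eqref{eq:pen}--\eqref{eq:rates} has a solution in $W^{2,\infty}(\D_n)$ with $|V^{i,n}_m|\le\Psi$.
\end{lem}

Say that functions $q_n\ge0$ \emph{explode at} $x$ if $\int_Uq_n\,dy\to\infty$ for every neighborhood $U$ of $x$. Pass to a subsequence along which $\int_Ua^{i,n}_m\,dy$ converges in $[0,\infty]$, for all $i,m$ and all intervals $U\Subset\D$ with rational endpoints. Define
\[
\Gamma^i_m=\{x\in\D:\ a^{i,n}_m\text{ explodes at }x\}.
\]
This set is closed, and on its complement the rates are bounded in $L^1_{\rm loc}$. Along a further subsequence they converge vaguely there to a measure $\lambda^i_m$. These sets and measures will be the equilibrium strategies. By \eqref{eq:rates},
\begin{equation}\label{eq:contact}
x\in\Gamma^i_m\cup\supp\lambda^i_m\ \Longrightarrow\ h^{i,n}_m(x_n)>V^{i,n}_m(x_n)\ \text{ for some }x_n\to x\text{ and all large }n.
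\end{equation}

\subsection{Building Block}

For a locally uniformly bounded sequence $u_n$, write
\[
\ov u(x)=\limsup_{n\to\infty,\ y\to x}u_n(y),\qquad \un u(x)=\liminf_{n\to\infty,\ y\to x}u_n(y).
\]
The function $\ov u$ is upper semicontinuous. If $\ov u=\un u$ on an open set, then $u_n$ converges locally uniformly there to a continuous function.

\begin{lem}\label{lem:block}
Let $\cL$ be one of the $\cL_m$. On an open subset of $\D$, let $u_n\in W^{2,\infty}_{\rm loc}$ be locally uniformly bounded and let $g_n\ge0$ be bounded in $L^1_{\rm loc}$.
\begin{enumerate}[label=(\alph*)]
\item If $\cL u_n\le g_n$, then the $u_n$ are locally uniformly Lipschitz and $\cL u_n$ is bounded in $L^1_{\rm loc}$. If also $u_n\to u$ locally uniformly, then $u$ is a difference of convex functions on each component and $\cL u_n\to\cL u$ vaguely.
\item If $q_n$ explodes at $x$ and $\cL u_n\ge q_n(u_n-c)-g_n$ a.e.\ on $\{u_n>c\}$, then $\ov u(x)\le c$.
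\end{enumerate}
\end{lem}

Applied to \eqref{eq:pen}, the lemma gives five estimates.

\begin{pro}\label{pro:est}
Along a subsequence the following hold for all $i,m$.
\begin{enumerate}[label=(E\arabic*)]
\item $V^{i,n}_m$ converges locally uniformly on $\D\setminus\Gamma^j_m$. We call its limit $V^i_m$.
\item $\un V^i_m\ge\un l^i_m$ on $\Gamma^j_m$.
\item $\un V^1_m\ge\un h^1_m$ on $\D$.
\item For $\beta_1,\beta_2\ge0$, at each $x\in\Gamma^1_m\cup\Gamma^2_m$,
\[
\ov{\beta_1V^1_m+\beta_2V^2_m}\le\max\big\{\beta_1\ov h^1_m+\beta_2\ov l^2_m,\ \beta_1\ov l^1_m+\beta_2\ov h^2_m\big\}.
\]
The first entry may be dropped if $x\notin\Gamma^1_m$, and the second if $x\notin\Gamma^2_m$.
\item $\ov h^2_m\le V^2_m$ on $\D\setminus\Gamma^1_m$.
\end{enumerate}
\end{pro}

\subsection{The Limiting Payoffs}

Estimate (E1) says nothing about a player's payoff where her rival switches at infinite rate. For Player~1 the ladder closes this gap.

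\begin{pro}\label{pro:P1}
Each $V^{1,n}_m$ converges locally uniformly on all of $\D$ to a continuous function $V^1_m\ge h^1_m$. Moreover $V^1_m=h^1_m$ on $\Gamma^1_m\cup\supp\lambda^1_m$, $V^1_m=\max\{h^1_m,l^1_m\}$ on $\Gamma^2_m$, and $V^1_m=l^1_m$ on $\Gamma^2_m\setminus\Gamma^1_m$.
\end{pro}

Introduce the closed sets
\[
A_m=\{V^1_m=h^1_m\},\qquad C_m=\Gamma^1_m\cap\Gamma^2_m\cap\{h^1_m=l^1_m\},
\]
so that $C_m\subseteq\Gamma^1_m\subseteq A_m$. Player~1 is willing to switch on $A_m$, and $C_m$ is the set of ties at which she is indifferent. On $A_m$ we have $V^1_{m+1}-V^1_m=K^1_m>0$, whereas on $C_{m+1}$ we have $V^1_{m+1}=V^1_m$. Hence
\begin{equation}\label{eq:sep}
A_m\cap C_{m+1}=\emptyset,\qquad\text{and in particular}\qquad C_m\cap C_{m+1}=\emptyset .
\end{equation}
This separation confines the discontinuities of Player~2's payoff to $C_m$.

\begin{pro}\label{pro:P2}\leavevmode
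\begin{enumerate}[label=(\alph*)]
\item $V^{2,n}_m$ converges locally uniformly on $\D\setminus C_m$ to a continuous function $V^2_m$, and $V^2_m=l^2_m$ on $\Gamma^1_m\setminus C_m$.
\item Near each $x\in C_m$ the functions $h^2_m$ and $l^2_m$ are defined by (a) and are continuous, and $l^2_m(x)\le\ov V^2_m(x)\le h^2_m(x)$.
\item If $x\in C_m\cap\partial\Gamma^1_m$, then $\ov V^2_m(x)=h^2_m(x)$, and $V^2_m(y)\to h^2_m(x)$ as $y\to x$ outside $\Gamma^1_m$.
\end{enumerate}
\end{pro}

On $C_m$ the approximate payoffs of Player~2 may oscillate, so a value must be selected. Two incentives constrain the choice. At the boundary of $\Gamma^1_m$ she must receive her leader payoff, or she would preempt. In the interior she should not receive so much that she strictly gains by entering from regime $m+1$. We set
\begin{equation}\label{eq:select}
V^2_m=\begin{cases}h^2_m&\text{on }C_m\cap\partial\Gamma^1_m,\\[2pt] \min\{h^2_m,\ l^2_m+K^2_{m+1}\}&\text{on }C^\circ_m:=C_m\setminus\partial\Gamma^1_m.\end{cases}
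\end{equation}
This value lies in $[l^2_m,h^2_m]$. Player~1, being indifferent, can deliver it by choosing
\begin{equation}\label{eq:p}
p_m=\frac{h^2_m-V^2_m}{h^2_m-l^2_m}\ \text{ on }C_m\cap\{h^2_m>l^2_m\},\qquad p_m=1\ \text{ on the rest of }\Gamma^1_m .
\end{equation}
Appendix~\ref{ap:main} checks that the resulting profile satisfies Theorem~\ref{thm:ver}.

\section{Case Study: A Ladder without Pure Equilibria}

Let $X$ have regime-independent coefficients that satisfy Assumption~\ref{asp}(i) and admit a function $\Phi$ as in (iii). Both the Ornstein--Uhlenbeck process and geometric Brownian motion qualify. Let $T_y$ be the hitting time of $y$. For points $x_1<x_2<x_3<x_4$ write $e_{kl}=\E_{x_k}[e^{-rT_{x_l}}]$. Since $e_{21}\le\Phi(x_2)/\Phi(x_1)$, we can choose the points so that $e_{21}<e_{24}$. Also $e_{41}e_{13}=e_{43}e_{31}e_{13}<e_{43}$. Fix $\kappa_1,\kappa_2\in(0,1)$ with
\begin{equation}\label{eq:kappa}
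1-e_{24}<\kappa_1<1-e_{21},\qquad e_{43}-e_{41}e_{13}<\kappa_2<e_{43}.
\end{equation}
Take $\M=\{-1,0,1\}$, a small $\eps>0$, and the constant profit ladders
\[
(\pi^1_{-1},\pi^1_0,\pi^1_1)=r\,(0,\eps,1),\qquad(\pi^2_{-1},\pi^2_0,\pi^2_1)=r\,(1,\eps,0).
\]
The costs are smooth and equal to $2$, except for the following four dips. Each is confined to a window $I_k=[x_k-\eps,x_k+\eps]$ and has its minimum at $x_k$.
\begin{center}
\begin{tabular}{c|cccc}
Window&$I_1$&$I_2$&$I_3$&$I_4$\\\hline
Cost function&$K^2_1$&$K^1_0$&$K^2_0$&$K^2_1$\\
Minimum&$\eps$&$\kappa_1$&$\eps$&$\kappa_2$
\end{tabular}
\end{center}

\begin{thm}\label{thm:nopure}
For all small $\eps>0$ this game has no pure MNE. Moreover, in every MNE with properties (a) and (b) of Theorem~\ref{thm:main}, some $\lambda^i_m$ is nonzero.
\end{thm}

The proof is in Appendix~\ref{ap:nopure}. The mechanism is that of an inspection game. Player~2 wins for good if she reaches $x_3$ in regime $0$. She can enter that regime cheaply at $x_1$, but must then pass $x_2$, where Player~1 may push her back. Alternatively she can pay to enter at $x_4$, on the safe side. She wants to pay exactly when Player~1 guards $x_2$, and Player~1 wants to guard exactly when Player~2 does not pay. In particular, neither scheme of \cite[Section 4]{LL} can produce a threshold equilibrium of this game.

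\section{Case Study: Switches that Skip Regimes}

The remark closing \cite[Section 3.3]{LL} proposes letting each player choose the new regime from a prescribed set. A Markov strategy then consists of a timing rule as in Definition~\ref{def:markov} and a distribution of the target regime. That distribution is a Borel function of the state $(x,m)$ at the moment of the switch.

Let $X$ be a standard Brownian motion, $r=\frac12$ and $\M=\{1,\dots,5\}$. Player~2 can move from $5$ down to $1$, $2$ or $3$. Player~1 can move from $3$ or $4$ up to $5$. No other switch is possible, so ties never arise. The profit rates are $\pi^1_1=\pi^2_1=\pi^2_2=\pi^2_3=r$, and all others vanish. Put $\gamma=e^{-4}$, $\eta=e^{-10}$ and $\varphi(x)=\eta\min\{1,x+2\}$. Writing $K_{mm'}$ for the cost of moving from $m$ to $m'$, let
\[
K_{51}(x)=1-\varphi(x)+x^-,\qquad K_{52}(x)=1-\varphi(x)+x^+,\qquad K_{45}(x)=\tfrac12+|x| .
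\]
Let $K_{53}$ be continuous and equal to $2$ outside $(-5,-4)$, with minimum $1-\gamma$ at $-9/2$. Let $K_{35}$ be continuous and equal to $2$ outside $(-3,-2)$, with minimum $\eta$ at $-5/2$.

\begin{thm}\label{thm:none}
This game has no MNE, pure or randomized.
\end{thm}

The proof is in Appendix~\ref{ap:none}. At $x=0$ Player~2 is indifferent between regimes $1$ and $2$, while Player~1 is not. Player~1 can enter regime $5$ from two regimes, and they place incompatible demands on how this indifference is resolved. She wants to switch right at a discontinuity of her own payoff, which Proposition~\ref{pro:P1} rules out in our construction on a ladder.

\section{Conclusion}

Under Assumption~\ref{asp}, a switching game on a ladder has a randomized Markov equilibrium whatever the shape of its profits and costs. The examples show that the result fails for pure strategies and for general transition diagrams.

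Some questions remain. We do not know whether one can always take $p_m\equiv1$. The costs in Theorem~\ref{thm:nopure} are not monotone in $x$, so that theorem does not decide whether threshold equilibria always exist for monotone costs. Strict positivity of costs is used in \eqref{eq:sep}, and it excludes the truncated linear costs of \cite[Section 6]{LL} unless they are given a positive floor. Finally, Lemma~\ref{lem:block} is specific to one dimension.

\appendix

\section{Proof of Theorem~\ref{thm:ver}}\label{ap:ver}

Let player $j$ follow her Markov strategy and let player $i$ use any strategy. Consider one round. Condition on the past and on the private randomization of $i$, shift time so that the round starts at $0$ from $(x,m)$, and drop the subscript $m$. Let $\tau$ be the announcement time of $i$, and let $T$ be the hitting time of $\Gamma^j$. Let $\xi$ be the time at which the clock of $j$ rings if this happens before $T$, and $\xi=\infty$ otherwise. The round ends at $S=\tau\wedge\xi\wedge T$. Let $R=h^i(X_S)$ if $i$ switches and $R=l^i(X_S)$ if $j$ does. Discounted terminal values are zero on $\{S=\infty\}$. We claim that
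\begin{equation}\label{eq:round}
V^i(x)\ge\E\Big[\int_0^Se^{-rt}\pi^i(X_t)\,dt+e^{-rS}R\Big],
\end{equation}
with equality if $i$ follows her Markov strategy.

Suppose $x\notin\Gamma^j$. Let $T_k\uparrow T$ be the exit times from compact intervals that exhaust the component of $\D\setminus\Gamma^j$ containing $x$. Put $N_t=\int\ell^y_t\,\nu^i(dy)$, which is nondecreasing by (V1). By the It\^o--Tanaka formula \cite[Ch.~VI]{RY}, the process
\[
e^{-rt-\Lambda^j_t}V^i(X_t)+\int_0^te^{-rs-\Lambda^j_s}\big(\pi^i(X_s)\,ds+l^i(X_s)\,d\Lambda^j_s+dN_s\big),
\]
stopped at $T_k$, is an $L^2$-bounded martingale. Given $W$, the probability of $\{\xi>t\}$ is $e^{-\Lambda^j_t}$ for $t<T$. Stop at $\tau\wedge T_k$, rewrite the result in terms of $\xi$, and let $k\to\infty$. The continuity in (V1), uniform integrability and monotone convergence give
\[
V^i(x)=\E\Big[\int_0^Se^{-rt}\big(\pi^i(X_t)\,dt+dN_t\big)+e^{-rS}\big(l^i(X_S)\mathbf 1_{\{\xi=S\}}+V^i(X_S)\mathbf 1_{\{\xi>S\}}\big)\Big].
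\]
For $x\in\Gamma^j$ this identity is trivial, since $S=0$.

We now compare the terminal value with $R$. As $\Lambda^j$ is continuous, the event $\{\xi=\tau<\infty\}$ is null, so $R=l^i(X_S)$ on $\{\xi=S<\infty\}$. On $\{\tau<\xi\wedge T\}$ we have $R=h^i(X_S)\le V^i(X_S)$ by (V2). On $\{S=T<\infty\}$, Player~1 can obtain $h^1$ or $l^1$. Player~2 obtains $pl^2+(1-p)h^2$ on average if she announces at $T$, and $l^2$ if she does not. By (V3) none of these exceeds $V^i(X_T)$. This proves \eqref{eq:round}.

If $i$ follows her Markov strategy, then $X$ avoids $\Gamma^i$ before $S$, so $N_S=0$. Also $X_\tau\in\Gamma^i\cup\supp\lambda^i$, where (V2) is an equality. On $\{S=T<\infty\}$ she a.s.\ announces at $T$ if and only if $X_T\in\Gamma^i$. Then (V3) and (V4) show that her expected reward is $V^i(X_T)$. So \eqref{eq:round} is an equality.

Iterating over $n$ rounds,
\[
V^i_m(x)\ge\E\Big[\int_0^{S_n}e^{-rt}\pi^i_{M_t}(X_t)\,dt-\sum_{k\le n}\mathbf 1_{\{P_k=i\}}e^{-rS_k}K^i_{m_k}(X_{S_k})+e^{-rS_n}V^i_{m_{n+1}}(X_{S_n})\Big],
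\]
again with equality for the Markov profile. For that profile the expected discounted costs are thus at most $3\Psi(x)$ for every $n$, which forces $\zeta=\infty$ a.s. Whenever $\zeta=\infty$ a.s., the last term tends to $0$ in $L^1$. We obtain $V^i_m(x)\ge J^i_m(x)$, with equality for the Markov profile. Every other deviation has payoff $-\infty$. \qed

\section{Proofs of Lemmas~\ref{lem:pen} and~\ref{lem:block}}\label{ap:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:pen}]
Given $v\in C(\D_n)^{2|\M|}$, compute rates from $v$ by \eqref{eq:rates} and freeze them. Let $\mathcal G$ be the generator of $(X,M)$ when $M$ jumps up at rate $a^1$ and down at rate $a^2$. Then \eqref{eq:pen} is the linear Dirichlet problem $(r-\mathcal G)V^i=\pi^i-a^iK^i$. This cooperative system obeys the maximum principle and has a unique solution in $W^{2,\infty}(\D_n)$. The norm of the solution is bounded independently of $v$, and the solution depends continuously on $v$. Schauder's theorem gives a fixed point.

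At the fixed point, $(r-\mathcal G)V^i\le\pi^i\le(r-\mathcal G)\Psi$ by \eqref{eq:Psi}, so $V^i\le\Psi$. Let $\mathcal G^j$ be the generator in which only player $j$ switches. The own term in \eqref{eq:pen} is nonnegative, so $(r-\mathcal G^j)V^i\ge\pi^i\ge-(r-\mathcal G^j)\Psi$. Hence $V^i\ge-\Psi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Write $\cL u=(u'/s)'/w$, where the scale and speed densities $s,w$ are continuous and positive. Suppose that functions $z_n$ are uniformly bounded on a compact interval $[y_0,y_1]$ and satisfy $\cL z_n\ge-g_n$ as measures. Then
\[
y\longmapsto\frac{z_n'(y)}{s(y)}+\int_{y_0}^yg_nw
\]
is nondecreasing. If its value at an interior point tended to $+\infty$ along a subsequence, then $z_n'$ would tend to $+\infty$ uniformly to the right of that point. This contradicts the bound on $z_n$. The limit $-\infty$ is excluded in the same way on the left. These monotone functions are therefore locally uniformly bounded. This bounds both $z_n'$ and the total variation of $\cL z_n$ on compact subsets of $(y_0,y_1)$.

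For (a), take $z_n=-u_n$. If $u_n\to u$, then $u_n'\to u'$ in $L^1_{\rm loc}$ by Helly's theorem, and $u_n''\to u''$ vaguely.

For (b), take $z_n=(u_n-c)^+$. Kato's inequality gives
\[
\cL z_n\ge\mathbf 1_{\{u_n>c\}}\cL u_n\ge q_nz_n-g_n .
\]
So near $x$ the $z_n$ are uniformly Lipschitz and $\int q_nz_n\,dy$ is bounded. If $\ov u(x)>c$, then along a subsequence $z_n$ is bounded away from zero on a fixed neighborhood of $x$. This contradicts the explosion of $q_n$.
\end{proof}

\section{Proofs of Propositions~\ref{pro:est}--\ref{pro:P2}}\label{ap:limit}

\begin{proof}[Proof of Proposition~\ref{pro:est}]
We work near a fixed point $x$, for large $n$. The constant $C$ does not depend on $n$, and we drop $n$ and $m$ where possible. All payoffs are locally uniformly bounded. So \eqref{eq:pen} reads
\begin{equation}\label{eq:local}
\cL V^i=a^i(V^i-h^i)+a^j(V^i-l^i)+O(1),\qquad a^i(V^i-h^i)\le0 .
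\end{equation}

(E1) We have $\cL V^i\le C(1+a^j)$, and $a^j$ is bounded in $L^1_{\rm loc}(\D\setminus\Gamma^j)$. Apply Lemma~\ref{lem:block}(a) and the Arzel\`a--Ascoli theorem.

(E2) Let $c<\un l^i(x)$. Near $x$ we have $l^i\ge c$, so $\cL(-V^i)\ge a^j(c-V^i)-C$. Lemma~\ref{lem:block}(b), applied to $-V^i$, gives $\un V^i(x)\ge c$.

(E3) Let $c+\delta<\un h^1(x)$ with $\delta>0$. Near $x$, on $\{V^1<c\}$, we have $h^1-V^1\ge\delta$ and hence $a^1=n^2$. Since $a^2\le n$, on that set
\[
\cL(-V^1)\ge n^2(c-V^1)+n^2\delta-Cn\ge n^2(c-V^1).
\]
Lemma~\ref{lem:block}(b) with $q_n=n^2$ gives $\un V^1(x)\ge c$.

(E4) The function $u=\beta_1V^1+\beta_2V^2$ satisfies
\[
\cL u\ge a^1(u-\beta_1h^1-\beta_2l^2)+a^2(u-\beta_1l^1-\beta_2h^2)-C .
\]
Let $c$ exceed the asserted bound, and let $q_n$ be the sum of those rates that explode at $x$. A rate that does not explode is bounded in $L^1$ near $x$, so its term can be absorbed into $g_n$. Lemma~\ref{lem:block}(b) gives $\ov u(x)\le c$.

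(E5) Suppose the claim fails at $x\notin\Gamma^1_m$, and put $d_n=h^{2,n}_m-V^{2,n}_m$. By (E1), along a subsequence $d_n(x_n)\ge2\delta$ for some $\delta>0$ and $x_n\to x$. By Lemma~\ref{lem:block}(a), $\cL_mV^{2,n}_m$ is bounded in $L^1$ near $x$. By \eqref{eq:local}, so is $a^{2,n}_md_n$. This function is nonnegative, and it is at least $n\delta$ on $\{d_n>\delta\}$. Hence the component $U_n$ of $\{d_n>\delta\}$ containing $x_n$ has length at most $C/n$.

Now look one regime down. On $U_n$ the function $u_n=V^{2,n}_{m-1}$ exceeds $V^{2,n}_m=l^{2,n}_{m-1}$. In its equation \eqref{eq:local}, the term containing the fast rate $a^{1,n}_{m-1}$ is therefore nonnegative. So $\cL_{m-1}u_n\ge-Cn$ on $U_n$, and integrating twice gives
\[
u_n(x_n)\le\max_{\partial U_n}u_n+Cn|U_n|^2=\max_{\partial U_n}u_n+o(1).
\]
But $u_n=V^{2,n}_m+K^2_m+d_n$, where $d_n=\delta$ on $\partial U_n$ and $d_n(x_n)\ge2\delta$. The oscillation of $V^{2,n}_m+K^2_m$ on $U_n$ tends to zero by (E1). This is a contradiction.
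\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:P1}]
Fix $x$ and let $G_m=\ov V^1_m(x)-\un V^1_m(x)\ge0$. If $x\notin\Gamma^2_m$, then $G_m=0$ by (E1). If $x\in\Gamma^2_m$, then (E4) with $(\beta_1,\beta_2)=(1,0)$ gives at least one of
\[
\ov V^1_m(x)\le\ov V^1_{m+1}(x)-K^1_m(x),\qquad\qquad\ov V^1_m(x)\le\ov V^1_{m-1}(x).
\]
Choose one that holds, and draw an arrow from $m$ to $m+1$ or to $m-1$ accordingly. In the first case (E3) gives $G_m\le G_{m+1}$. In the second case (E2) gives $G_m\le G_{m-1}$.

Arrows $m\to m+1$ and $m+1\to m$ cannot both be present, because together they would give $K^1_m(x)\le0$. A path along the arrows therefore never reverses direction. It ends at a regime $k$ without an arrow, where $x\notin\Gamma^2_k$. Thus $G_m\le G_k=0$.

This proves locally uniform convergence to a continuous limit. The inequality $V^1_m\ge h^1_m$ is (E3), and equality on $\Gamma^1_m\cup\supp\lambda^1_m$ follows from \eqref{eq:contact}. The statements on $\Gamma^2_m$ follow from (E2), (E3) and (E4).
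\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:P2}]
(a) We use descending induction on $m$. Outside $\Gamma^1_m$ the claim is (E1), which also settles $m=\ov m$. Let $x\in\Gamma^1_m\setminus C_m$. By \eqref{eq:sep}, $x\notin C_{m+1}$, so $l^{2,n}_m=V^{2,n}_{m+1}$ converges uniformly near $x$. By (E2), $\un V^2_m(x)\ge l^2_m(x)$. It remains to show that $\ov V^2_m(x)\le l^2_m(x)$.

If $x\notin\Gamma^2_m$, this is (E4) with $(\beta_1,\beta_2)=(0,1)$. If $x\in\Gamma^2_m$, then $V^1_m=h^1_m>l^1_m$ at $x$, by Proposition~\ref{pro:P1} and the definition of $C_m$. Take $\beta_2=1$ and $\beta_1$ so large that the first entry in (E4) is the larger one. Since $V^{1,n}_m$ converges locally uniformly, we get $\beta_1V^1_m+\ov V^2_m\le\beta_1h^1_m+l^2_m$ at $x$. The terms in $\beta_1$ cancel.

(b) By \eqref{eq:sep}, $x$ lies outside the closed sets $C_{m\pm1}$. So $h^{2,n}_m$ and $l^{2,n}_m$ converge uniformly near $x$ to continuous limits. From (E2) and \eqref{eq:contact} we get $l^2_m(x)\le\un V^2_m(x)\le h^2_m(x)$. Then (E4) with $(\beta_1,\beta_2)=(0,1)$ gives $\ov V^2_m(x)\le h^2_m(x)$.

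(c) For $y\notin\Gamma^1_m$ near $x$, (E1) and (E5) give $\ov V^2_m(y)=V^2_m(y)\ge h^2_m(y)$. Let $y\to x$ through such points. By upper semicontinuity and (b),
\[
h^2_m(x)\le\liminf V^2_m(y)\le\limsup V^2_m(y)\le\ov V^2_m(x)\le h^2_m(x).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{ap:main}

Take the sets, measures and payoffs constructed in Section~\ref{sec:seq}, completed by \eqref{eq:select} and \eqref{eq:p}. The payoffs are Borel and bounded by $\Psi$ in absolute value. Conditions (V3) and (V4) follow from Propositions~\ref{pro:P1} and~\ref{pro:P2} and from \eqref{eq:p}. They include properties (a) and (c). Proposition~\ref{pro:P1} also gives (V2) for Player~1.

\emph{Step 1: (V2) for Player~2, and property (b).} By Proposition~\ref{pro:P2} and \eqref{eq:select},
\begin{equation}\label{eq:usc}
h^2_m=\ov h^2_m\ \text{ outside }C^\circ_{m-1},\qquad h^2_m=\min\{h^2_{m-1}-K^2_m,\ V^2_m\}\ \text{ on }C^\circ_{m-1}.
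\end{equation}
Together with (E5), this gives $h^2_m\le V^2_m$ outside $\Gamma^1_m$.

Next let $x\in(\Gamma^2_m\cup\supp\lambda^2_m)\setminus C_m$. Then $V^{2,n}_m$ converges uniformly near $x$, so \eqref{eq:contact} gives $\ov h^2_m(x)\ge V^2_m(x)$. If $x\in C^\circ_{m-1}$, Proposition~\ref{pro:P2}(b) also gives $h^2_{m-1}(x)-K^2_m(x)\ge\ov h^2_m(x)$. In both cases of \eqref{eq:usc} we conclude that $h^2_m(x)\ge V^2_m(x)$.

For $x\notin\Gamma^1_m$ this is the equality required in (V2). For $x\in(\Gamma^1_m\cap\Gamma^2_m)\setminus C_m$ it says $h^2_m\ge l^2_m$, which holds on $C_m$ by Proposition~\ref{pro:P2}(b). The other half of property (b) is contained in Proposition~\ref{pro:P1}.

\emph{Step 2: (V1).} Continuity up to the boundary is clear for Player~1. For Player~2 it follows from Proposition~\ref{pro:P2}(a) and (c), together with \eqref{eq:select}. By Lemma~\ref{lem:block}(a), on $\D\setminus\Gamma^j_m$ the function $V^i_m$ is a difference of convex functions on each component, and $\cL_mV^{i,n}_m\to\cL_mV^i_m$ vaguely. We claim that on the same set
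\[
a^{j,n}_m\big(l^{i,n}_m-V^{i,n}_m\big)\,dy\longrightarrow(l^i_m-V^i_m)\,\lambda^j_m\qquad\text{vaguely}.
\]
For $i=1$ the bracket converges locally uniformly. For $i=2$ it converges uniformly near each point of $A_m\setminus\Gamma^1_m$, by \eqref{eq:sep} and Proposition~\ref{pro:P2}(a). Near a point outside $A_m$, the rate $a^{1,n}_m$ vanishes for large $n$ by Proposition~\ref{pro:P1} and \eqref{eq:rates}, so both sides are zero. This proves the claim.

By \eqref{eq:pen}, $\nu^i_m$ is therefore the vague limit of the nonnegative measures $a^{i,n}_m(h^{i,n}_m-V^{i,n}_m)^+\,dy$. Outside $\Gamma^1_m\cup\Gamma^2_m$ the first factor is bounded in $L^1_{\rm loc}$. The second factor tends to zero locally uniformly there, by Proposition~\ref{pro:P1} for $i=1$ and by (E1) and (E5) for $i=2$. So $\nu^i_m$ is nonnegative and vanishes outside $\Gamma^i_m$.

Theorem~\ref{thm:ver} now applies. \qed

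\section{Proof of Theorem~\ref{thm:nopure}}\label{ap:nopure}

Suppose that a MNE has all $\lambda^i_m=0$, and that it is either pure or has properties (a) and (b). Its payoffs lie in $[0,1]$, since never switching earns at least $0$. In both cases $V^1_m=h^1_m$ on $\Gamma^1_m$, so $\Gamma^1_{-1}=\emptyset$ and $\Gamma^1_0\subseteq I_2$. On $I_2$ we have $h^2_0<0\le l^2_0$, so under (b) there are no ties. In both cases, then, Player~1 is the one who switches on $\Gamma^1_0$.

Player~2 also never pays the cost $2$. Hence $\Gamma^2_1\subseteq I_1\cup I_4$ and $\Gamma^2_0\setminus\Gamma^1_0\subseteq I_3$. Regime $-1$ is absorbing, with payoffs $(0,1)$. The function $(x,y)\mapsto\E_x[e^{-rT_y}]$ is continuous, so the terms $o(1)$ below tend to zero with $\eps$, uniformly over such equilibria.

\emph{Case 1: $\Gamma^1_0=\emptyset$.} Player~1 never switches, so $V^1_0\le\eps$. Suppose $y\in\Gamma^2_1\cap I_4$. Regime $-1$ cannot be entered before $X$ reaches $I_3$, so
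\[
V^2_1(y)\le e_{43}-\kappa_2+o(1).
\]
By waiting to switch at $x_1$ and then at $x_3$, Player~2 would get at least $e_{41}e_{13}-o(1)$. This is larger by \eqref{eq:kappa}. Hence $\Gamma^2_1\subseteq I_1$. But then, from $(x_2,0)$, Player~1 can switch at once and never again. This earns at least $1-e_{21}-\kappa_1-o(1)>\eps$, a contradiction.

\emph{Case 2: $\Gamma^1_0\ne\emptyset$.} Suppose first that $\Gamma^2_1\cap I_4=\emptyset$. From $(x_4,1)$, regime $0$ is entered only in $I_1$, and Player~1 ends it before $X$ can reach $I_3$. So $V^2_1(x_4)\le\eps$. By switching at once and again at $x_3$, Player~2 would get at least $e_{43}-\kappa_2-\eps$, which is larger. Hence $\Gamma^2_1$ meets $I_4$.

Let $v=\sup_xV^1_0(x)$ and $\delta=\frac12(\kappa_1-1+e_{24})>0$. From a point $y\in\Gamma^1_0$, regime $1$ ends no later than $T_{x_4+\eps}$. Therefore
\[
V^1_0(y)=V^1_1(y)-K^1_0(y)\le1-e_{24}+o(1)+v-\kappa_1\le v-\delta .
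\]
A stay in regime $0$ earns Player~1 at most $\eps$, and it can end only on $\Gamma^1_0$ or by absorption. So $v\le\eps+(v-\delta)^+$. For $\eps<\delta$ this forces $v\le\eps$. Then $V^1_0<0$ on $\Gamma^1_0$, a contradiction. \qed

\section{Proof of Theorem~\ref{thm:none}}\label{ap:none}

Suppose that a MNE exists. Its payoffs lie in $[0,1]$. A player may deviate for one round and then return to her strategy. So in each regime the mover's payoff is the value of an optimal stopping problem, and her strategy attains that value. In particular $U=V^2_5$ is the value for the reward
\[
H=\max\{\varphi,\ V^2_3-K_{53}\}.
\]
The second entry is at most $\gamma$ on $(-5,-4)$ and at most $-1$ elsewhere. We use the standard facts that $U$ is the smallest nonnegative $r$-excessive majorant of $H$ and is continuous, and that an optimal rule stops only where $U=H$ \cite{DK}. Here $U>0$, and $\E_x[e^{-rT_y}]=e^{-|x-y|}$.

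The function $\min\{\gamma,\eta\cosh((3-x)^+)\}$ is $r$-excessive. It dominates $H$, because $\eta\cosh7>\gamma$. Hence $U\le\gamma$ and $U(3)=\eta=\varphi(3)$. Define
\[
s=\min\{x\ge-4:\ U(x)=\varphi(x)\}\in(-2,3].
\]
Player~2 does not switch in $[-4,s)$. On $[s,\infty)$ we have $U\le\eta$, because $H\le\eta$ there and $U(s)\le\eta$. Thus $U=\eta$ on $[s\vee(-1),\infty)$.

While $X$ is inside this half-line, the supermartingale $e^{-rt}U(X_t)$ has strictly negative drift. Also, $X$ spends positive time there immediately after reaching it. So Player~2 switches no later than the first entry into $[s\vee(-1),\infty)$. Finally, in regime $3$ Player~1 switches only in $(-3,-2)$.

\emph{Case 1: $s<0$.} After entering regime $5$ from regime $3$, Player~2 switches only at negative values of $X$. There regime $2$ is a strictly better target than regime $1$. So regime $1$ is never reached from regime $3$, and Player~1 never switches in regime $3$. Hence $V^2_3\equiv1$, and
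\[
U(s)\ge\gamma e^{-(s+9/2)}>\eta\ge\varphi(s).
\]
This contradicts the definition of $s$.

\emph{Case 2: $s\ge0$.} At any $x\ge s$ with $x>0$, Player~2 moves at once to regime $1$, so $V^1_5(x)=1$. We claim that $V^1_5(s)=1$ also when $s=0$. From the state $(0,4)$, Player~1 can get arbitrarily close to $\frac12$ by switching at a small positive level. She can attain $\frac12$ only by switching at once, and only if $V^1_5(0)=1$. Her equilibrium strategy is optimal, so the claim follows.

Thus at $(s,5)$ Player~2 chooses regime $1$ with probability one. Her strategy is Markov, so she does the same when $X$ arrives at $s$ from the left. Therefore
\[
V^1_5(-\tfrac52)\ge\E_{-5/2}\big[e^{-rT_s};\,T_s<T_{-4}\big]=\frac{\sinh(3/2)}{\sinh(s+4)}\ge\frac{\sinh(3/2)}{\sinh7}>\eta .
\]
So $b=\sup_x(V^1_5-K_{35})(x)$ is positive, and it is approached in $(-3,-2)$. Let $y\in(-5,-4)$, and let $\tau$ be the switching time of Player~1 from $(y,3)$. Then
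\[
e^{-3}b\le V^1_3(y)\le b\,\E_y[e^{-r\tau}],
\]
so $\E_y[e^{-r\tau}]\ge e^{-3}$. It follows that
\[
V^2_3(y)-K_{53}(y)\le(1-e^{-3}+\gamma)-(1-\gamma)=2e^{-4}-e^{-3}<0 .
\]
Hence $H\le\eta$ everywhere, and $U(-1)=\eta=\varphi(-1)$. This gives $s\le-1$, a contradiction. \qed

\end{document}
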